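# Inhibitory ALISTA: How Far One-Sided Coherence Can Go for Nonnegative Signals

Claude

*Autonomous unpublished manuscript*

## Highlights

ALISTA converges linearly and produces no false positives. For an $N\times M$ dictionary with redundancy $\kappa=M/N\ge2$, however, its guarantee stops at sparsity $O(\sqrt N)$. We study how far this can be improved when the signal is **nonnegative**, the threshold is a ReLU, and all layers share one weight matrix.

- **Almost linear sparsity is possible.** We construct dictionaries and weights that keep both properties, with no trained parameters, up to sparsity
$$N\exp\big(-C\sqrt{\log N\,\log\kappa}\,\big).$$
- **This expression is optimal up to the constant $C$.** The matching bound holds for large N and $400\le\kappa\le N$. It covers every dictionary and all polynomially bounded weights, provided the network must work at every signal amplitude.
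- **Asymmetry is necessary.** If $\mathbf W^T\mathbf D$ is symmetric up to positive row scaling, the limit is $\Theta(N^{2/3})$ for $4N\le M\le cN^{4/3}$.

## 1. Introduction to Nonnegative ALISTA

**Problem.** Let $\mathcal X_s$ be the set of nonnegative vectors in $\mathbb R^M$ with at most $s$ nonzero entries. We want to recover $\mathbf x^*\in\mathcal X_s$ from $\mathbf b=\mathbf D\mathbf x^*+\varepsilon$, where $\mathbf D\in\mathbb R^{N\times M}$ has unit columns. Unless stated otherwise, $\varepsilon=0$.

**Network.** We use the ALISTA layer [3], a descendant of LISTA [1], with the nonnegative soft threshold:
$$\mathbf x^{k+1}=\big(\mathbf x^k+\gamma_k\mathbf W^T(\mathbf b-\mathbf D\mathbf x^k)-\theta_k\mathbf 1\big)_+,\qquad \mathbf x^0=0. \tag{1}$$
Here $\gamma_k>0$ and $\theta_k\ge0$ do not depend on the signal. The matrix $\mathbf W$ may be analytic, or learned as in TiLISTA. Write $\mathbf G=\mathbf W^T\mathbf D$.

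The network has *no false positives* on $\mathbf x^*$ if $\operatorname{supp}\mathbf x^k\subseteq\operatorname{supp}\mathbf x^*$ for all $k$.

**Definition.** The network is **$s$-clean** if, for every $\mathbf x^*\in\mathcal X_s$, it has no false positives and $\mathbf x^k\to\mathbf x^*$. No amplitude bound or convergence rate is assumed.

**Issue.** ALISTA requires $G_{ii}=1$ and $s<(1+1/\tilde\mu)/2$, where $\tilde\mu=\max_{i\ne j}|G_{ij}|$. Every matrix of rank at most $N$ satisfies
$$(\operatorname{tr}\mathbf G)^2\le N\|\mathbf G\|_F^2. \tag{2}$$
For $\kappa\ge2$ this forces $\tilde\mu\ge(2N)^{-1/2}$, so the guarantee needs $s=O(\sqrt N)$.

The coherence program on the ALISTA poster is printed *without* the absolute value. Signed signals need the absolute value. In (1), however, a negative correlation with an underestimated coordinate only suppresses a neuron. How much can be gained by controlling the correlations on one side only?

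**Related work.** The linear convergence theorems of [2, 3, 4, 5] use two-sided coherence and share the square-root limit. Juditsky, Kılınç-Karzan and Nemirovski [6] give a closely related matching pursuit for signals with sign restrictions. They bound positive and negative correlations separately, but still bound both entrywise. Ivanitskiy et al. [7] relate worst-case support recovery by one symmetric ReLU layer to diagonal dominance.

If false positives are allowed, restricted isometry conditions give linear convergence at much larger sparsity [8, 9]. Decoders with coordinatewise minima and maxima can also maintain lower bounds on a nonnegative signal [10, 11]. Those decoders are not of the form (1), but our weights are a linear, averaged version of their update.

Kümmerle and Mixon [12] construct explicit restricted isometries of order $N^{2/3-o(1)}$. Our symmetric example has the same exponent. It is randomized, and it needs a sign pattern that restricted isometry does not supply.

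**Notation.** Logarithms are natural, $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho$ is the spectral radius. The principal submatrix on $S$ is $\mathbf A_S$, and $\mathbf A_S^k$ means $(\mathbf A_S)^k$. Inequalities between vectors or matrices are entrywise. The letters $c,C$ denote positive absolute constants.

## 2. Our Contributions

- We characterize the weights that admit an $s$-clean network, up to scaling (Proposition 1).
- We construct such weights at sparsity $N^{1-o(1)}$ for fixed redundancy. For polynomially bounded weights and $400\le\kappa\le N$, we prove a matching bound, including its dependence on $\kappa$ (Theorems 1 and 2).
- We find the exact order $N^{2/3}$ for symmetrizable weights in the range $4N\le M\le cN^{4/3}$. At a fixed linear rate and large enough redundancy, the obstruction persists even if thresholds are tuned to a known amplitude bound (Theorems 3 and 4).

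The four theorems are proved in Appendices A–D.

## 3. From ALISTA to Inhibitory ALISTA

Call $\mathbf W$ **inhibitory** if $\mathbf G=\mathbf I-\mathbf A$, where $\mathbf A\ge0$ has zero diagonal. These are exactly the feasible points of the poster's one-sided program with objective value at most zero. **Inhibitory ALISTA** is (1) with such weights, $\gamma_k=1$ and $\theta_k=0$.

**Proposition 1 (Characterization).**

*(a) If (1) is $s$-clean, with $s\ge1$, then $\mathbf G=\Lambda(\mathbf I-\mathbf A)$. Here $\Lambda$ is positive diagonal, $\mathbf A\ge0$ has zero diagonal, and $\rho(\mathbf A_S)<1$ whenever $|S|\le s$.*

*(b) Let $\mathbf W$ be inhibitory, $\gamma_k=1$ and $\theta_k=\theta\ge\|\mathbf W^T\varepsilon\|_\infty$. For $\mathbf x^*\in\mathcal X_s$ with support $S$, we have $0\le\mathbf x^k\le\mathbf x^*$ and*
$$\|\mathbf x^k-\mathbf x^*\|\le\|\mathbf A_S^k\|\,\|\mathbf x^*\|+2\theta\sqrt s\sum_{j<k}\|\mathbf A_S^j\|.$$
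*In particular, Inhibitory ALISTA is $s$-clean if $\rho(\mathbf A_S)<1$ for all $|S|\le s$.*

*Proof.* (a) Apply the first layer to $t\mathbf e_j$ and let $t\to\infty$. This gives $G_{ij}\le0$ for $i\ne j$. No nonzero $\mathbf u\in\mathcal X_s$ can satisfy $\mathbf G\mathbf u\le0$, since all iterates for that signal would vanish. Taking $\mathbf u=\mathbf e_j$ gives $G_{jj}>0$. Taking a nonnegative Perron vector of $\mathbf A_S$, padded with zeros, gives $\rho(\mathbf A_S)<1$.

(b) Put $\mathbf z^k=\mathbf x^*-\mathbf x^k$. The argument of the ReLU is $\mathbf x^*-\mathbf A\mathbf z^k+\mathbf W^T\varepsilon-\theta\mathbf 1$. By induction, $0\le\mathbf z^k\le\mathbf x^*$ and $\mathbf z_S^{k+1}\le\mathbf A_S\mathbf z_S^k+2\theta\mathbf 1$. Iterate this inequality. ∎

**Analytic weights.** Let $\Phi_1,\Phi_2$ be binary matrices with $d$ ones in each column. Put $\mathbf F_i=\Phi_i^T\Phi_i/d-\mathbf I\ge0$, and define
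$$\mathbf D=\frac1{\sqrt{2d}}\begin{bmatrix}\Phi_1\\ \Phi_2\end{bmatrix},\qquad \mathbf W^T=\sqrt{\frac2d}\,\big[\Phi_1^T,\ -\mathbf F_1\Phi_2^T\big]. \tag{3}$$
Then
$$\mathbf G=(\mathbf I+\mathbf F_1)-\mathbf F_1(\mathbf I+\mathbf F_2)=\mathbf I-\mathbf F_1\mathbf F_2.$$
The first block of measurements estimates each coordinate with some positive interference. The second block overestimates that interference. Subtracting leaves an underestimate.

**Theorem 1 (Achievable sparsity).** *Let $N\ge2$, $\kappa=M/N\ge2$ and*
$$1\le s\le N\exp\big(-C\sqrt{\log N\log\kappa}\,\big).$$
*There are $\mathbf D,\mathbf W\in\mathbb R^{N\times M}$ of the form (3), padded with zero rows, such that $\mathbf W$ is inhibitory and $|G_{ij}|\le N$. For every $\mathbf x^*\in\mathcal X_s$, Inhibitory ALISTA has no false positives and satisfies*
$$\|\mathbf x^k-\mathbf x^*\|\le2^{-k}\|\mathbf x^*\|\qquad\text{for all }k\ge\sqrt{\log N}.$$

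**Theorem 2 (Matching limit).** *There is an absolute $c>0$ with the following property. Fix $\alpha>0$, and let $N\ge N_0(\alpha)$ and $400\le\kappa\le N$. If (1) is $s$-clean and $|G_{ij}|\le N^\alpha G_{ii}$ for all $i,j$, then*
$$s\le N\exp\big(-c\sqrt{\log N\log\kappa}\,\big).$$

Under ALISTA's normalization $G_{ii}=1$, the size assumption holds whenever the columns of $\mathbf W$ have norm at most $N^\alpha$. Within this class, choosing the dictionary freely and learning all weights, step sizes and thresholds can improve the sparsity in Theorem 1 only through the constant in the exponent.

## 4. The Limit of Symmetric Weights

Call $\mathbf G$ **symmetrizable** if $\Lambda\mathbf G$ is symmetric for some positive diagonal $\Lambda$. This covers ISTA and the symmetric weights of [4]. It also covers the Frobenius relaxation used to compute ALISTA's weights in practice, for which $\mathbf G$ is a row scaling of $\mathbf D^T(\mathbf D\mathbf D^T)^+\mathbf D$.

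**Theorem 3 (Symmetric limit).** *Let $\mathbf G$ be symmetrizable and $2\le s\le M$. Assume one of the following.*

1. *The network is $s$-clean. In this case put $\lambda=0$.*
2. *There are $B,B'>0$ and $\lambda\in(0,1)$ such that, for every $\mathbf x^*\in\mathcal X_s$ with $\|\mathbf x^*\|_\infty\le B$, there are no false positives and $\|\mathbf x^k-\mathbf x^*\|\le B'\lambda^k$ for all $k$.*

*Put $C_\lambda=(1+\lambda^2)/(1-\lambda)^2$. If $\kappa\ge2(1+C_\lambda)$, then*
$$s\le1+(2C_\lambda N)^{2/3}.$$

**Theorem 4 (The symmetric limit is attained).** *For large $N$ and $N<M\le cN^{4/3}$, there are a dictionary and inhibitory weights with symmetric $\mathbf G$ and the following property. For $s\le cN^{2/3}$ and every $\mathbf x^*\in\mathcal X_s$, Inhibitory ALISTA has no false positives and satisfies $\|\mathbf x^k-\mathbf x^*\|\le2^{-k}\|\mathbf x^*\|$ for all $k$.*

**Comparison of sparsity ranges.** Here $\kappa\ge400$ is fixed and the dictionary is chosen optimally.

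| Setting | Largest sparsity |
|---|---|
| Two-sided coherence guarantee [2, 3] | $O(N^{1/2})$ |
| $s$-clean, symmetrizable $\mathbf G$ | $\Theta(N^{2/3})$ |
| $s$-clean, polynomially bounded weights | $N\exp(-\Theta(\sqrt{\log N}))$ |

**Scope.** The results are asymptotic, and the constants are not practical. The constructions choose the dictionary as well as the weights. Neither impossibility result covers weight matrices that change between layers. Theorem 2, unlike Theorem 3, does not cover networks that only need to work below a known amplitude.

## Appendix A. Proof of Theorem 1

We combine two standard facts, as in the orientation method of [13].

- A nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.
- If every vertex set $X$ of a multigraph spans at most $k|X|$ edges, for an integer $k$, then the edges can be oriented with out-degrees at most $k$. This follows from Hall's theorem.

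A walk is *nonbacktracking* if it never immediately reverses a step.

**Lemma 1.** *Let a simple graph have $v$ vertices and maximum degree at most $\Delta$. Suppose every vertex set $X$ spans at most $\frac32|X|$ edges. Let $\mathbf T_L$ count the nonbacktracking walks of length $L\ge2$ between pairs of vertices. Then*
$$\|\mathbf T_L\|\le(8\Delta)^{L/2}\qquad\text{and}\qquad\|\mathbf T_L\|\le4^L\max\{\Delta^{(L-1)/2},v\}.$$

*Proof.* Orient the graph with out-degrees at most 2, and let $\mathbf U$ be the directed adjacency matrix. Then $\|\mathbf U\|\le\sqrt{2\Delta}$. The first bound follows from $\mathbf T_L\le(\mathbf U+\mathbf U^T)^L$.

Let $\mathbf H$ be $\mathbf U^T\mathbf U$ with its diagonal removed. It is the adjacency matrix of a multigraph of maximum degree at most $\Delta$, in which each vertex of out-degree 2 contributes an edge joining its out-neighbors.

Suppose $X$ spans $h$ edges of this multigraph. Adding the $h$ contributing vertices to $X$ gives a set that spans at least $2h$ edges of the original graph. Thus $2h\le\frac32(|X|+h)$, so $h\le3|X|$. Orienting the multigraph gives $\|\mathbf H\|\le2\sqrt{3\Delta}$.

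Expand $(\mathbf U+\mathbf U^T)^L$ into $2^L$ words. If a word contains $\mathbf U^T\mathbf U$, replacing one occurrence by $\mathbf H$ discards only backtracking walks. The resulting product has norm at most
$$(2\Delta)^{(L-2)/2}\cdot2\sqrt{3\Delta}\le2^L\Delta^{(L-1)/2}.$$
Every other word has the form $\mathbf U^a(\mathbf U^T)^{L-a}$. Since $\mathbf U^a$ has row sums at most $2^a$, we have $\|\mathbf U^a\|_F\le2^a\sqrt v$. Such a word therefore has norm at most $2^Lv$. Sum over all words. ∎

**Step 1: Parameters.** Set
$$\tau=2^{16}\kappa^2,\quad m=\Big\lceil\sqrt{\tfrac{\log N}{\log2\tau}}\Big\rceil,\quad d=\lceil(2\tau)^{6m}\rceil,\quad n=\Big\lfloor\frac N{2d}\Big\rfloor,\quad\Delta=16\kappa d.$$
The assumption $s\ge1$ implies $\log N\ge C^2\log\kappa$. Hence
$$d^m\ge N,\qquad 6\sqrt{\log N}\le\log d=O\big(\sqrt{\log N\log\kappa}\big),$$
with an implied constant independent of $C$. For large $C$, it follows that $N$ is large and $\kappa,d\le N^{1/100}$. In particular $n\ge N/(4d)$.

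**Step 2: A random graph.** Take $2M$ variable vertices and $2d$ groups of $n$ check vertices. Each variable independently chooses one uniform neighbor in each group.

*Degrees.* Each check has binomial degree with mean in $[4\kappa d,8\kappa d]$. By Chernoff's bound, all degrees are at most $\Delta$, except with probability at most $Ne^{-d}\le1/10$.

*Four-cycles.* A given variable lies on a four-cycle with probability at most
$$2M\binom{2d}2n^{-2}\le64\kappa d^4/N\le1/10.$$
By Markov's inequality, at least $M$ variables lie on no four-cycle, except with probability at most $1/5$.

*Small sets.* Put $v_0=N/(2304\kappa d^3)^2$ and let $v\le v_0$. There are at most $(9M/v)^v$ sets of $v$ vertices. The variables in such a set make at most $2dv$ choices, each landing in the set with probability at most $v/n$. Use $\binom ab\le(ea/b)^b$ and $4dv/n\le1$. The probability that some such set spans more than $3v/2$ edges is at most
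$$\Big(\frac{9M}v\Big)^v\Big(\frac{4dv}n\Big)^{3v/2}\le\Big(576\kappa d^3\sqrt{v/N}\Big)^v\le4^{-v}.$$
These probabilities sum to at most $1/3$.

Some graph therefore has all three properties. Keep $M$ variables that lie on no four-cycle. Let $\Phi_1$ and $\Phi_2$ be their incidence matrices with the first and last $d$ groups, and use (3).

**Step 3: Contraction.** Put $\mathbf A=\mathbf F_1\mathbf F_2$. The entry $d^2A_{il}$ counts the walks
$$i\to\text{check of }\Phi_1\to j\to\text{check of }\Phi_2\to l,\qquad j\ne i,l.$$
There are no four-cycles, so $A_{ii}=0$ and $\mathbf W$ is inhibitory. The row sums of $\mathbf F_1$ are at most $\Delta$ and the entries of $\mathbf F_2$ are at most 1. Thus $A_{il}\le\Delta\le N$.

Let $|S|\le s$. At most $s(1+2d+2d\Delta)\le35\kappa d^2s$ vertices lie within distance 2 of $S$. For large $C$ this is at most $v_0$, so Lemma 1 applies to the subgraph they induce.

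Concatenations of the walks above are nonbacktracking, because the check types alternate. Hence $d^{2k}\mathbf A_S^k$ is entrywise at most a submatrix of $\mathbf T_{4k}$. This gives $\|\mathbf A_S\|\le64\Delta^2/d^2\le\tau$. Since $\Delta^{2m-1/2}\ge d^m\ge N$, it also gives
$$\|\mathbf A_S^m\|\le d^{-2m}4^{4m}\Delta^{2m-1/2}=\tau^m\Delta^{-1/2}\le(2\tau)^{-2m}.$$
For $k=im+j$ with $i\ge1$ and $0\le j<m$, we obtain
$$\|\mathbf A_S^k\|\le(2\tau)^{-2im}\tau^m\le2^{-k}.$$
Finally, $m\le\lceil\sqrt{\log N}\rceil$. Proposition 1(b) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Low rank will force $\mathbf A$ to dominate a large multiple of $\sqrt{\mathbf P}$ on some index set, up to diagonal similarity. Here $\mathbf P$ is stochastic and the square root is entrywise. The following lemma shows that powers of $\sqrt{\mathbf P}$ cannot decay quickly on every small set.

**Lemma 2 (Localization).** *Let $\mathbf P$ be an irreducible stochastic matrix on at most $M$ states. Suppose $\ell\ge1$ is an integer, $2\le r\le(\log M)/32$ and $e^r\ge4(\ell+1)\log^2M$. There is a set $S$ with $|S|\le8(\ell+1)^2Me^{-r}$ such that some entry of $(\sqrt{\mathbf P})_S^{\ell}$ is at least*
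$$\tfrac12M^{-3}\exp(-128r^2\ell/\log M).$$

*Proof.* Let $\pi$ be the stationary distribution and put $\psi(x)=\log(M\pi(x))$. Number the states in decreasing order of $\pi$, so that $x\le1/\pi(x)$.

For a walk $x_0,\dots,x_\ell$ of positive probability, define its forward and backward information between times $u\le v$ by
$$I(u,v)=-\sum_{t=u}^{v-1}\log P_{x_tx_{t+1}},\qquad I^*(u,v)=I(u,v)+\psi(x_v)-\psi(x_u).$$
The number $e^{-I^*(u,v)}$ is the probability of the reversed walk in the time-reversed chain. Both quantities are therefore nonnegative and additive. Write $I=I(0,\ell)$.

Call the walk *good* if $\psi(x_t)\ge-r$ for all $t$. The states with $\psi<-r$ have total mass at most $e^{-r}$. A stationary walk is thus good with probability at least $1/2$.

**Cells.** Put $L=\frac12\log M$. For each integer $0\le a\le\lceil L\rceil$, split the states into consecutive blocks of length $\lceil Me^{-r-a}\rceil$, with the last block possibly shorter. The cell $K(a,j)$ consists of the states that are

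- reachable from the $j$th block in at most $\ell$ steps with forward information at most $a$, or
- able to reach that block in at most $\ell$ steps with backward information at most $a$.

In either chain, at most $e^a$ walks with a given start and length have probability at least $e^{-a}$. Therefore
$$|K(a,j)|\le2(\ell+1)(Me^{-r}+e^a)\le8(\ell+1)Me^{-r}.$$
The block containing $x$ has index
$$j\le1+e^{a+r-\psi(x)}. \tag{4}$$

Give $K(a,j)$ the *cost* $r+\log j$. The sum of $e^{-\text{cost}}$ over all cells is at most $e^{-r}(L+2)(1+\log M)\le1/2$. Adding costs along sequences of cells, we get
$$\sum_{\text{nonempty sequences}}e^{-\text{cost}}\le1. \tag{5}$$

**Claim.** Every good walk is covered by at most $\ell+1$ cells of total cost at most $I/2+E$, where
$$E=128r^2\ell/\log M+2\log M.$$

If $I\ge16r\ell$, cover each state of the walk by a cell with $a=0$. By (4), each cell costs at most $4r$. The total is at most $8r\ell\le I/2$.

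Otherwise, divide the walk into segments, starting from $u=0$:

1. Let $v\ge u$ be the last time with $I^*(u,v)\le L$, and put $\beta=I^*(u,v)$.
2. Let $z>v$ be the first time with $I(v,z)>\beta$.
3. Use the cell with $a=\lceil\beta\rceil$ whose block contains $x_v$. It covers $x_u,\dots,x_{z-1}$. Start the next segment at $z$.

If there is no such $z$, the cell covers the rest of the walk. This final cell costs at most $r+\log M$.

For every other segment,
$$I(u,z)>I(u,v)+\beta=2\beta+\psi(x_u)-\psi(x_v).$$
Since the walk is good, it follows that $\beta-\psi(x_v)\le I(u,z)/2+r$. By (4), the cell costs at most
$$I(u,z)/2+3r+2\le I(u,z)/2+4r.$$
Each such segment also has $I^*(u,z)\ge I^*(u,v+1)>L$. On the other hand, $I^*(0,\ell)\le16r\ell+2\log M$. There are therefore at most $32r\ell/\log M+4$ such segments. The total cost is at most
$$I/2+128r^2\ell/\log M+17r+\log M\le I/2+E.$$
This proves the claim.

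**Averaging.** Write the probability of a good walk as $\pi(x_0)e^{-I/2}\cdot e^{-I/2}$. By the claim, the last factor is at most $e^Ee^{-\text{cost}}$. Sum over good walks and group them by their covering sequence. By (5), the union $S$ of some sequence of at most $\ell+1$ cells satisfies
$$\sum_{\text{walks in }S}\pi(x_0)e^{-I/2}\ge\tfrac12e^{-E}.$$
The left side equals $\pi_S^T(\sqrt{\mathbf P})_S^\ell\mathbf 1$. Some entry of the matrix is therefore at least $e^{-E}/(2M)$. ∎

We now prove the theorem. By Proposition 1(a), there is $\mathbf A\ge0$ with zero diagonal and entries at most $N^\alpha$ such that $\operatorname{rank}(\mathbf I-\mathbf A)\le N$. Moreover, $\rho(\mathbf A_S)<1$ for $|S|\le s$. We will find a small set with spectral radius above 1.

Put $K=M^{\alpha+2}$ and $\epsilon=1/(4MK)$. Obtain $\mathbf A'$ by setting all entries of $\mathbf A$ below $\epsilon$ to zero. View its nonzero entries as directed edges.

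**Step 1: Components of small diameter.** We use region growing [14]. Put $\delta=1/(2\log_2M)$ and $h=\lceil2\delta^{-1}\log M\rceil+1$.

Suppose a strongly connected component contains $x,y$ with directed distance greater than $2h$ inside it. The out-ball of $x$ and the in-ball of $y$, both of radius $h$ and taken inside the component, are disjoint. One of them contains at most half of the component.

Grow that ball from radius 0. Since $(1+\delta)^h>M$, at some radius below $h$ the next layer has at most $\delta$ times the size of the current ball. Delete that layer and charge $\delta$ to each vertex of the current ball.

The component of each charged vertex shrinks by at least half, so no vertex is charged more than $\log_2M$ times. Repeating the procedure deletes at most $M/2$ vertices. We are left with a set $T$ of size $n\ge M/2$ whose strongly connected components have diameter at most $2h=O(\log^2M)$.

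**Step 2: One component has large gain.** Let $\mathbf H=\mathbf I-\mathbf A'_T$. It is within $M\epsilon$ in norm of a matrix of rank at most $N$. Its singular values therefore satisfy $\sigma_1\le K$ and $\sigma_{N+1}\le1/(4K)$.

Order its eigenvalues $\lambda_i$ by decreasing modulus. Weyl's inequality $\prod_{i\le k}|\lambda_i|\le\prod_{i\le k}\sigma_i$ [15], with $k=2N$, gives $|\lambda_{2N}|\le1/2$. Thus
$$n=\operatorname{tr}\mathbf H\le\Big(2N\sum_i|\lambda_i|^2\Big)^{1/2}+\frac n2,\qquad\text{so}\qquad\sum_i|\lambda_i|^2\ge\frac{n\kappa}{16}. \tag{6}$$

The eigenvalues of $\mathbf H$ are those of its diagonal blocks on the components. A singleton contributes the eigenvalue 1. On a component with $n'>1$ vertices, let $R$ and $\mathbf y>0$ be the Perron value and vector of the matrix $((A'_{ij})^2)$. Then
$$P_{ij}=\frac{(A'_{ij})^2y_j}{Ry_i}$$
is irreducible and stochastic, and $\mathbf A'$ on this component is diagonally similar to $\sqrt R\sqrt{\mathbf P}$.

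By Schur's inequality, the squared moduli of the block's eigenvalues sum to at most $\|\mathbf I-\sqrt R\sqrt{\mathbf P}\|_F^2=n'(1+R)$. Comparing with (6), some component has
$$R\ge\kappa/16-1\ge\sqrt\kappa.$$
Fix this component.

**Step 3: Localize and close the walks.** Take $\ell=\lceil\log^4M\rceil$ and $r=\frac1{32}\sqrt{\log M\log\kappa}$. For large $N$, Lemma 2 gives a set $S$ and states $x,y$ with
$$\big((\sqrt{\mathbf P})_S^\ell\big)_{xy}\ge\tfrac12M^{-3}\kappa^{-\ell/8}.$$

Shortest paths from $y$ to $x$ and back form a closed walk of length at most $4h$. The Perron vector cancels along a closed walk, so the product of its transition probabilities is at least $(\epsilon^2/R)^{4h}$. Since $R\le MN^{2\alpha}$, the path from $y$ to $x$ has probability at least $\exp(-O_\alpha(\log^3M))$.

Add this path to $S$ to obtain $S'$. A power of $(\sqrt{\mathbf P})_{S'}$ with exponent at least $\ell$ now has a diagonal entry at least $\kappa^{-\ell/8}\exp(-O_\alpha(\log^3M))$. Consequently,
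$$\rho(\mathbf A_{S'})\ge\sqrt R\,\kappa^{-1/8}e^{-o(1)}\ge\kappa^{1/8}e^{-o(1)}>1.$$
For large $N$ it follows that
$$s<|S'|\le Me^{-r/2}\le\kappa N\exp\big(-\tfrac1{64}\sqrt{\log N\log\kappa}\,\big).$$

Put $c_1=2^{-14}$. If $\kappa\le N^{c_1}$, then $\log\kappa\le\frac1{128}\sqrt{\log N\log\kappa}$, and the theorem follows.

Otherwise, apply the argument to a principal submatrix of $\mathbf A$ of order $\lfloor N^{1+c_1}\rfloor$. For large $N$, its redundancy is at least $400$ and at least $N^{c_1/2}\ge\kappa^{c_1/2}$. This gives the theorem with a smaller absolute constant. ∎

## Appendix C. Proof of Theorem 3

**Step 1: A necessary margin.** We show that every nonzero $\mathbf u\in\mathcal X_s$ satisfies
$$\max_j(\mathbf G\mathbf u)_j>0,\qquad(\mathbf G\mathbf u)_i\le\lambda\max_j(\mathbf G\mathbf u)_j\quad\text{for }i\notin\operatorname{supp}\mathbf u. \tag{7}$$
If the first inequality failed, all iterates for a small multiple of $\mathbf u$ would vanish. In case 1, the second follows from Proposition 1(a).

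In case 2, normalize the maximum to 1. Suppose $\beta=(\mathbf G\mathbf u)_i\in(0,1]$ for some $i$ outside the support, and put $t=B/\|\mathbf u\|_\infty$. We claim that $\theta_k\ge\gamma_k\beta^{k+1}t$ for all $k$.

If this holds for all indices below $k$, then the signal $\beta^kt\mathbf u$ gives $\mathbf x^0=\dots=\mathbf x^k=0$. Absence of a false positive at coordinate $i$ in the next layer gives the claim for $k$. The same signal shows that $\beta^kt\|\mathbf u\|\le B'\lambda^k$ for every $k$. Hence $\beta\le\lambda$.

**Step 2: The positive part.** By (7), $G_{jj}>0$. Positive column scaling preserves (7) and symmetrizability, so assume $G_{jj}=1$.

Let $p$ be the largest sum of at most $s$ positive off-diagonal entries in one row. If $p>0$, apply (7) to the indicator vector of their columns. This gives $p\le\lambda(1+p)$. Thus $p\le\lambda/(1-\lambda)$.

Choose a positive diagonal $\Lambda$ with $\Lambda\mathbf G$ symmetric. Then $\hat{\mathbf G}=\Lambda^{1/2}\mathbf G\Lambda^{-1/2}$ is symmetric with unit diagonal. Write $\hat{\mathbf G}=\mathbf I+\mathbf E-\mathbf A$, where $\mathbf E,\mathbf A\ge0$ are its positive and negative off-diagonal parts.

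For $|S|\le s$, the symmetric matrix $\mathbf E_S$ is similar to a nonnegative matrix with row sums at most $p$. Hence $\|\mathbf E_S\|\le p$.

**Step 3: The negative part.** Minimize $\mathbf u^T\hat{\mathbf G}\mathbf u$ over probability vectors supported in $S$. At a minimizer, every coordinate of $\hat{\mathbf G}\mathbf u$ on $\operatorname{supp}\mathbf u$ equals the minimum value. By (7) applied to $\Lambda^{-1/2}\mathbf u$, one of these coordinates is positive.

Thus $\mathbf u^T\hat{\mathbf G}\mathbf u>0$ for every nonzero $\mathbf u\ge0$ supported in $S$. Taking a Perron vector of $\mathbf A_S$ gives $\|\mathbf A_S\|\le1+p$.

**Step 4: Counting.** Let $\mathbf F\ge0$ be symmetric with zero diagonal, and suppose $\|\mathbf F_S\|\le R$ for all $|S|\le s$. The $s-1$ largest entries of any row have squared sum at most $R^2$. All other entries are therefore at most $R/\sqrt{s-1}$.

Averaging $\mathbf 1^T\mathbf F_S\mathbf 1\le Rs$ over sets of size $s$ shows that the mean off-diagonal entry is at most $R/(s-1)$. Hence
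$$\|\mathbf F\|_F^2\le MR^2+M^2R^2(s-1)^{-3/2}.$$
Apply this to $\mathbf E$ and $\mathbf A$, and note that $p^2+(1+p)^2\le C_\lambda$. By (2),
$$\frac MN\le1+C_\lambda+\frac{C_\lambda M}{(s-1)^{3/2}}.$$
Since $1+C_\lambda\le M/(2N)$, we get $(s-1)^{3/2}\le2C_\lambda N$. ∎

## Appendix D. Proof of Theorem 4

**Step 1: A dictionary with two correlations.** Choose an odd prime $q$ with $q^3\le N\le8q^3$, and a nonsquare $\nu\in\mathbb F_q$. On $\mathbb F_q^4$, let
$$Q(x)=x_1x_2-x_3^2+\nu x_4^2,$$
and let $\langle\cdot,\cdot\rangle$ be the symmetric bilinear form with $\langle x,x\rangle=Q(x)$.

We use the classical properties of this elliptic quadric (see [16]). Its zero set $\mathcal C$ consists of $q^2+1$ lines through the origin and contains no two-dimensional subspace. For $z\ne0$, the hyperplane $z^\perp$ contains one of these lines if $Q(z)=0$, and $q+1$ of them otherwise.

Put $N'=|\mathcal C|=q^3-q^2+q$. Define
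$$D_{\xi,x}=\frac{\cos(2\pi\langle\xi,x\rangle/q)+\sin(2\pi\langle\xi,x\rangle/q)}{\sqrt{N'}},\qquad\xi\in\mathcal C,\ x\in\mathbb F_q^4.$$
Join distinct $x,y$ when $Q(x-y)=0$. Let $\mathbf Z$ be the adjacency matrix and $\mathbf J$ the all-ones matrix.

Since $\mathcal C=-\mathcal C$, the $(x,y)$ entry of $N'\mathbf D^T\mathbf D$ is $\sum_{\xi\in\mathcal C}e^{2\pi i\langle\xi,x-y\rangle/q}$. Summing line by line gives
$$N'\mathbf D^T\mathbf D=q^2(q-1)\mathbf I+q\mathbf J-q^2\mathbf Z. \tag{8}$$
In particular, the columns have unit norm.

Obtain $\mathbf W$ from $\mathbf D$ by multiplying the row $\xi=0$ by $1-q$, and then multiplying the whole matrix by $N'/(q^2(q-1))$. Then
$$\mathbf G=\mathbf I-\mathbf Z/(q-1).$$
Put $\delta=10^{-4}$. It suffices to find a set $V$ of at least $\delta q^4/2$ columns such that
$$\|\mathbf Z_S\|\le(q-1)/2\qquad\text{for all }S\subseteq V\text{ with }|S|\le\delta q^2. \tag{9}$$
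We can then keep any $M$ of these columns, pad with zero rows, and apply Proposition 1(b).

**Step 2: Two properties of the graph.** The matrix in (8) is positive semidefinite. Hence $\|\mathbf Z_T\|\le3q$ whenever $|T|\le2q^2$.

Let $\mathbf u\ge0$ be a unit vector supported on a set $S$ with $|S|\le\delta q^2$, and put $f=\mathbf Z\mathbf u/q$. Any $q^2$ entries of $f$ have squared sum at most 9. Fewer than $q^2$ entries can therefore exceed $3/q$, and
$$\sum_{x:\,f(x)>3/q}f(x)^2\le9. \tag{10}$$

Next, any three distinct vertices have at most $2q$ common neighbors. To see this, translate them to $0,a,b$. A common neighbor $y$ satisfies
$$Q(y)=0,\qquad2\langle y,a\rangle=Q(a),\qquad2\langle y,b\rangle=Q(b).$$
If $a,b$ are independent, the linear equations define an affine plane. On this plane $Q$ is a nonzero quadratic polynomial, so it has at most $2q$ zeros. If $b=ta$ with $t\ne0,1$, the equations force $Q(a)=\langle y,a\rangle=0$. Then $y$ lies on the line spanned by $a$.

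**Step 3: Few sets approximate all level sets.** We use Maurey's sampling method at several scales, in the spirit of [17]. Put $\eta_0=\log^{-3}q$. For each power of two $\eta\in[12/q,\eta_0]$, let $m_\eta=\lceil100\log q/\eta\rceil$.

Consider lists of length $m_\eta$ whose items are vertices or blanks. Each list determines the set of vertices adjacent to at least $m_\eta\eta/2$ of its items, counted with repetition. Let $\mathcal K_\eta$ be the family of these sets. It has at most $q^{5m_\eta}$ members.

For every $f$ as in Step 2, some $K_\eta\in\mathcal K_\eta$ satisfies
$$\{f\ge\eta\}\subseteq K_\eta\subseteq\{f>\eta/4\}. \tag{11}$$
Indeed, $\|\mathbf u\|_1\le q$, so we may draw each item independently as $y$ with probability $u_y/q$, and as a blank otherwise. The count at $x$ is binomial with parameters $m_\eta$ and $f(x)$. By Chernoff's bounds, $x$ violates (11) with probability at most $e^{-m_\eta\eta/12}\le q^{-8}$. A union bound over the $q^4$ vertices proves (11).

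Now put each vertex in $V$ independently with probability $\delta$. For a fixed $K$, we have $\mathbb E e^{|K\cap V|}\le e^{2\delta|K|}$. By Markov's inequality and a union bound, with probability $1-o(1)$,
$$|K\cap V|\le2\delta|K|+6m_\eta\log q\qquad\text{for all }\eta\text{ and all }K\in\mathcal K_\eta. \tag{12}$$
Also $|V|\ge\delta q^4/2$ with probability $1-o(1)$. Fix a set $V$ with both properties.

**Step 4: Summing the levels.** Let $S\subseteq V$, and let $\mathbf u,f$ be as in Step 2. We split $\sum_{x\in S}f(x)^2$ into three parts.

*Small entries.* Entries below $24/q$ contribute at most $576\delta$.

*Middle entries.* By (10)–(12), entries in $[24/q,\eta_0]$ contribute at most
$$\sum_\eta4\eta^2|K_\eta\cap V|\le8\delta\sum_\eta\eta^2\,|\{f>\eta/4\}|+O(\eta_0\log^2q)\le1536\delta+o(1).$$
The last step uses $\sum_{\eta<4f(x)}\eta^2\le\frac{64}3f(x)^2$.

*Large entries.* By (10), the set $U=\{f>\eta_0\}$ has at most $9\log^6q$ elements. Let $Y$ be the set of vertices with at least three neighbors in $U$. Step 2 gives $|Y|\le2q|U|^3$, so the $U\times Y$ block of $\mathbf Z$ has norm $o(q)$.

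The $U\times(S\setminus Y)$ block has column sums at most 2 and row sums at most $\delta q^2$. Its norm is at most $q\sqrt{2\delta}$. Large entries therefore contribute at most $2\delta+o(1)$.

Taking $\mathbf u$ to be a Perron vector of $\mathbf Z_S$, we obtain
$$\|\mathbf Z_S\|^2/q^2\le2114\,\delta+o(1)=0.2114+o(1),$$
uniformly in $S$. This proves (9) for large $q$. ∎
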